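# Sharp asymptotics for the free energy cost of bond chaos in the Sherrington-Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian Sherrington-Kirkpatrick systems in zero field, with bonds a distance $\epsilon$ apart, pay an extensive free energy for an overlap $q>0$. At every fixed inverse temperature $1<\beta<\infty$ we determine this cost rigorously to leading order in two limits: $\epsilon,q\to0$ at any ratio, and $\epsilon\to0$ at fixed $q<q_{\rm EA}$. An interpolation bound is matched by an explicit construction of pairs of states. This proves the laws $\epsilon^2q^3$ and $\epsilon^3q^2$ predicted by Aspelmeier and gives their constants and the crossover function. It also shows that his large deviation approximation, supplied with the exact cost, bounds the fluctuation exponent by $\frac14$ and by nothing smaller.

---

The strength of bond chaos in a spin glass can be measured by the free energy needed to make two samples with slightly different bonds resemble each other. Aspelmeier [1,2] studied this cost in the Sherrington-Kirkpatrick (SK) model, using a replica free energy truncated near the critical temperature. He solved the saddle point equations in limiting cases and found costs proportional to $\epsilon^2q^3$ and $\epsilon^3q^2$. He then approximated the overlap distribution by the Boltzmann weight of the cost and concluded that the free energy fluctuations $\Delta F_N\sim N^\mu$ obey $\mu\le\frac14$.

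Much has since been proved about the fluctuations. Aronow and Lopatto [3] placed the variance between the orders $N^{4/15}$ and $N^{7/15}$, and a recent preprint [4] obtains the order $N^{1/3}$. Less is known about the cost. Chatterjee [5] proved that bond chaos occurs, and Chen [6] showed that the cost is positive for fixed $\epsilon$ and $q$. To our knowledge, neither of the two power laws has been proved, and the crossover between them has not been calculated.

In this paper we prove both laws, with their constants and the crossover function, throughout the spin glass phase. The main step is a lower bound on the constrained free energy, which shows that chaos is no stronger than predicted. As a consequence, no better calculation of the cost can improve the exponent $\frac14$ within the scheme of Ref. [1].

One side of our estimates comes from the Guerra-Talagrand bound [6,7], with trial functions that deform the halved Parisi function familiar from coupled replicas [6,8]. For the other side we build two magnetization vectors in small orthogonal steps. This idea comes from the optimization algorithms of Subag, Montanari, and El Alaoui, Montanari and Sellke [9], and we analyze it by Bolthausen's conditioning method [10]. The generalized TAP formula of Chen, Panchenko and Subag [11] converts the vectors into free energies. What we add is a way to steer the overlap of the two vectors without changing the law of either, and a proof that it is optimal.

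***Cost of the overlap.*** Fix $1<\beta<\infty$. Let $G^1,G^2$ be $N\times N$ GOE matrices with off-diagonal variance $1/N$, whose corresponding entries are jointly Gaussian with correlation $\rho$. For $0<\epsilon<\infty$ we set
$$\rho=(1+\epsilon^2)^{-1/2},\qquad t=1/\rho-1,$$
so that $t\sim\epsilon^2/2$ as $\epsilon\to0$. The Boltzmann weights on $\{-1,1\}^N$ are $e^{H^i}$, with $H^i(\sigma)=\frac\beta2\sigma\cdot G^i\sigma$. The diagonal of $G^i$ does not affect the Gibbs measure. Write $R(\sigma,\tau)=\sigma\cdot\tau/N$, and let $\langle\cdots\rangle$ average $\sigma$ and $\tau$ over the first and the second Gibbs measure.

For $0<q\le1$ let $q_N$ be the largest possible overlap not exceeding $q$. The cost is
$$I_\epsilon(q)=\lim_{N\to\infty}-\frac1N\,E\log\big\langle\mathbf 1\{R(\sigma,\tau)=q_N\}\big\rangle .$$
We do not need the limit to exist, since every statement below holds for both the upper and the lower limit. In the notation of Ref. [1], $I_\epsilon(q)$ is $\beta f_\epsilon(q)$ measured from its unconstrained value.

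Let $\alpha$ be the distribution function of the Parisi measure. Lopatto [12] proved that this measure consists of a smooth, strictly positive density on an interval $[0,q_{\rm EA}]$ and an atom at $q_{\rm EA}\in(0,1)$. We may therefore define
$$a=\beta\alpha'(0)>0,\qquad \ell=\sqrt{t/a}.$$
For $S<\infty$ and a continuous $v:[0,S]\to[0,1)$, put $y(s)=\int_0^sv$ and
$$J[v]=\frac14\int_0^S\frac{v^2}{1-v^2}\,(1+s^2-y^2)^2\,ds .$$
Let $\mathcal F(x)$ be the infimum of $J[v]$ over all such $S$ and $v$ with $y(S)=x$.

**Theorem 1.** *As $\epsilon,q\to0$ in any manner,*
$$I_\epsilon(q)=(1+o(1))\,\beta t^2\ell\,\mathcal F(q/\ell).\tag{1}$$
*Moreover $\mathcal F(x)\sim x^2/\pi$ as $x\to0$ and $\mathcal F(x)\sim x^3/6$ as $x\to\infty$. In particular,*
$$I_\epsilon(q)\sim\begin{cases}\dfrac{\beta a}{12}\,\epsilon^2q^3,&\epsilon\ll q\ll1,\\[2mm]\dfrac{\beta\sqrt a}{2^{3/2}\pi}\,\epsilon^3q^2,&q\ll\epsilon\ll1.\end{cases}\tag{2}$$

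**Theorem 2.** *For all $\epsilon>0$ and $0<q\le1$,*
$$I_\epsilon(q)\ge\frac{\beta^2t}{2}\int_0^{\rho q}s\,\alpha(s)\,ds.\tag{3}$$
*For fixed $0<q<q_{\rm EA}$ this is asymptotically an equality:*
$$\lim_{\epsilon\to0}\frac{I_\epsilon(q)}{\epsilon^2}=\frac{\beta^2}4\int_0^qs\,\alpha(s)\,ds.\tag{4}$$

Following Ref. [1], let $[\cdots]_0$ be the average over the density on $(0,1]$ proportional to $e^{-NI_\epsilon(q)}$. The symbol $\asymp$ means equality up to factors bounded independently of $N$, $\epsilon$ and $q$.

**Theorem 3.** *Fix $0<q_1<q_{\rm EA}$ and let $\bar\epsilon=\min(\epsilon,1)$. For all $\epsilon>0$ and $0<q\le q_1$,*
$$I_\epsilon(q)\asymp\bar\epsilon^2q^2(q+\bar\epsilon),\tag{5}$$
*and the lower bound holds for all $0<q\le1$. Consequently*
$$[q^2]_0\asymp\min\{1,\ (N\bar\epsilon^2)^{-2/3},\ (N\bar\epsilon^3)^{-1}\}.\tag{6}$$

Below, constants $C$ depend only on $\beta$ and on parameters declared fixed. For a random variable, $O(\cdot)$ refers to each $L^k$ norm with $k<\infty$.

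***The Parisi diffusion.*** We first collect known facts [6,13]. For a distribution function $\zeta$ on $[0,1]$, let $\Phi_\zeta(s,h)$ solve
$$\partial_s\Phi_\zeta=-\tfrac{\beta^2}2\big(\Phi_\zeta''+\zeta\,\Phi_\zeta'^2\big),\qquad\Phi_\zeta(1,h)=\log2\cosh h,$$
where primes on $\Phi$ denote derivatives in $h$. The solution is even in $h$, with $|\Phi_\zeta'|\le1$ and $0<\Phi_\zeta''\le1$. All its $h$-derivatives are bounded, and they are Lipschitz in $s$. With $\Phi=\Phi_\alpha$, the normalized logarithm of either partition function converges in probability to
$$\mathcal P=\Phi(0,0)-\tfrac{\beta^2}2\int_0^1s\alpha\,ds .$$

Given a standard Brownian motion $W$, define
$$dX=\beta^2\alpha M\,ds+\beta\,dW,\quad X_0=0,\qquad M_s=\Phi'(s,X_s),\quad\chi_s=\Phi''(s,X_s).$$
Itô's formula gives $dM=\beta\chi\,dW$ and $d\chi=-\beta^2\alpha\chi^2ds+\beta\Phi'''dW$. The optimality of $\alpha$ implies [6, Theorem 2 and Proposition 1]
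$$\int_0^1(\zeta-\alpha)(EM_s^2-s)\,ds\ge0\ \text{ for all }\zeta,\qquad EM_s^2=s\ \text{ on }[0,q_{\rm EA}].\tag{7}$$
Put $c(s)=E\chi_s$. Differentiating the last identity, we get on $[0,q_{\rm EA})$
$$\beta^2E\chi_s^2=1,\qquad c\le\frac1\beta,\qquad c'=-\alpha,\qquad\alpha(s)=\frac{E\,\Phi'''(s,X_s)^2}{2E\chi_s^3}.\tag{8}$$
With $\kappa=\Phi''''(0,0)$, parity gives
$$\Phi'=\frac h\beta+O(s|h|+|h|^3),\quad\Phi''=\frac1\beta+O(s+h^2),\quad\Phi'''=\kappa h+O(s|h|+|h|^3).\tag{9}$$
Since $X_s=\beta W_s+O(s^{3/2})$, Eqs. (8) and (9) show that $a=\beta^6\kappa^2/2$.

Now let $W=(W^1,W^2)$ be a pair of standard Brownian motions with $d\langle W^1,W^2\rangle=r(s)\,ds$, where $r$ is deterministic and piecewise continuous with values in $[-1,1]$. Let $X^i,M^i,\chi^i$ be driven by $W^i$. For $s\le q_{\rm EA}$ define
$$p(s)=\int_0^sr,\qquad d(s)=1-\beta^2E\chi^1_s\chi^2_s,\qquad Q(s)=EM^1_sM^2_s=\int_0^sr(1-d).$$

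**Lemma 1.** *We have $0\le d\le\min\{1,C(s-p)\}$. If $r\ge0$, then $d=a(s^2-p^2)(1+O(s))$, uniformly in $r$.*

*Proof.* By Eq. (8), $d=\frac{\beta^2}2E(\chi^1-\chi^2)^2$, and $d\le1$ because $\chi^i>0$. The function $w=s-p$ is nondecreasing and $W^1_s-W^2_s$ has variance $2w$. Gronwall's inequality therefore gives
$$X^1-X^2=\beta(W^1-W^2)+O(s\sqrt w).$$
As $\Phi''$ is Lipschitz, $d\le Cw$. Integrating the expansion of $\Phi'''$ from $X^2$ to $X^1$ gives
$$\chi^1-\chi^2=\tfrac12\kappa\beta^2\big((W^1)^2-(W^2)^2\big)+O(s^{3/2}\sqrt w).$$
The first term has second moment $\kappa^2\beta^4(s^2-p^2)$. For $r\ge0$ we have $sw\le s^2-p^2\le2sw$, so the relative error is $O(s)$. ∎

***Interpolation bound.*** Let $0\le r\le1$ vanish on $[\delta,1]$ and satisfy $p(\delta)=\rho q$. Let $\gamma$ be a piecewise continuous distribution function that equals $\alpha$ on $[\delta,1]$. Put $\Sigma=\begin{pmatrix}1&r\\r&1\end{pmatrix}$ and let $\Psi(s,h_1,h_2)$ solve
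$$\partial_s\Psi=-\tfrac{\beta^2}2\big(\operatorname{Tr}\Sigma\nabla^2\Psi+\gamma\,\nabla\Psi\cdot\Sigma\nabla\Psi\big),\qquad\Psi(1,h)=\Phi(1,h_1)+\Phi(1,h_2).$$
We use the Guerra-Talagrand bound [6, Theorem 6] with diagonal paths $s$, off-diagonal path $p/\rho$ and zero Lagrange multiplier. It states that the mean logarithm of the constrained partition function, divided by $N$, is asymptotically at most
$$\Psi(0,0)-\beta^2\int_0^1\gamma\,(s+rp/\rho)\,ds.$$
(At finite $N$ one multiplies $r$ by $q_N/q$. The bound is continuous in $r$.)

Set $U=\Psi-\Phi(s,h_1)-\Phi(s,h_2)$, which vanishes for $s\ge\delta$. With $b=\gamma-\alpha$ and $k=\gamma r$, subtracting $2\mathcal P$ yields
$$-I_\epsilon(q)\le U(0,0)-\beta^2\int_0^\delta(bs+kp/\rho)\,ds.\tag{10}$$

To prove Eq. (3), take $\delta=\rho q$, and take $r=1$ and $\gamma=\alpha/2$ on $[0,\delta)$. On the diagonal $h_1=h_2=h$ the equation for $\Psi$ closes and is solved by $2\Phi(s,h)$. Hence $U(0,0)=0$, and Eq. (10) becomes Eq. (3).

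For other choices we expand Eq. (10).

**Lemma 2.** *Suppose in addition that $\delta\le q_{\rm EA}/2$, that $r\le\eta\le1$, and that either $\gamma=\alpha$ or $\eta=1$. Put*
$$B(s)=\beta\int_s^\delta b,\qquad K(s)=\beta\int_s^\delta k,\qquad D(s)=t+a(s^2-p^2).$$
*Then*
$$I_\epsilon(q)\ge\beta\int_0^\delta\big(rKD-B^2-K^2-2rBK\big)ds-C\eta^2\delta^6.\tag{11}$$

*Proof.* On $[0,\delta]$ we have $\gamma\le\alpha(\delta)\le C\delta$, so $b$ and $k$ are $O(\eta\delta)$. Write $m_i=\Phi'(s,h_i)$. Then
$$\partial_sU+\tfrac{\beta^2}2\operatorname{Tr}\Sigma\nabla^2U+\beta^2\gamma\,\Sigma m\cdot\nabla U+\tfrac{\beta^2}2\gamma\,\nabla U\cdot\Sigma\nabla U+\mathcal S=0,$$
where $\mathcal S=\frac{\beta^2}2\big(b(m_1^2+m_2^2)+2km_1m_2\big)$. Differentiating in $h$ gives a linear system for $\nabla U$. Both components have drift $\beta^2\gamma\Sigma\nabla\Psi$, the zeroth order coefficients are bounded, and the source is $\nabla\mathcal S=O(\eta\delta)$. The Feynman-Kac formula gives $|\nabla U|\le C\eta\delta^2$ everywhere.

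Let $dY=\beta^2\gamma\Sigma m\,ds+\beta\,dW$ with $Y_0=0$, where $m$ is from now on evaluated at $Y_s$. The quadratic term in $\nabla U$ integrates to $O(\eta^2\delta^6)$, so $U(0,0)=\int_0^\delta E\mathcal S\,ds+O(\eta^2\delta^6)$. By symmetry between the two components, Eq. (10) becomes
$$-I_\epsilon(q)\le\beta^2\int_0^\delta(bA_1+kA_2)\,ds+C\eta^2\delta^6=\beta\int_0^\delta(BA_1'+KA_2')\,ds+C\eta^2\delta^6,\tag{12}$$
with $A_1=Em_1^2-s$ and $A_2=Em_1m_2-p/\rho$.

Put $\tilde\chi_i=\Phi''(s,Y_i)$. For $j\ne i$,
$$dm_i=\beta^2\tilde\chi_i(bm_i+km_j)\,ds+\beta\tilde\chi_i\,dW^i .$$
By Eq. (9), $m_i=W^i+O(\delta^{3/2})$ and $\beta\tilde\chi_i=1+O(\delta)$. The equation for $Y_i$ differs from that for $X^i$ by the drift $\beta^2(bm_i+km_j)=O(\eta\delta^{3/2})$. Hence $Y_i-X^i=O(\eta\delta^{5/2})$, and $|\Phi'''|\le C|h|$ gives $\tilde\chi_i-\chi^i=O(\eta\delta^3)$. Itô's formula, Eq. (8) and Lemma 1 now show that
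$$A_1'=2\beta(bs+kp)+O(\eta\delta^3),\qquad A_2'=2\beta(bp+ks)-rD+O(\eta\delta^3).$$
Since $B$ and $K$ are $O(\eta\delta^2)$, the last integrand in Eq. (12) is
$$-s(B^2+K^2)'-2p(BK)'-rKD+O(\eta^2\delta^5).$$
An integration by parts gives Eq. (11). ∎

***Construction of pairs of states.*** We turn to upper bounds on the cost. The coordinates of our two magnetization vectors will be independent copies of $(M^1_T,M^2_T)$. The variables $z_k$ in the next lemma represent the new local fields generated by the $k$th step. We are free to decide how they drive the later steps.

**Lemma 3.** *Let $0=s_0<\dots<s_{\bar k}=T\le q_{\rm EA}$, with $Q(T)>0$. Let $z_k=(z^1_k,z^2_k)$, $1\le k\le\bar k$, be centered and jointly Gaussian with $W$. Assume that $z_k$ is independent of $(W|_{[0,s_k]},z_1,\dots,z_{k-1})$ and that*
$$E(z^i_k)^2=s_k-s_{k-1},\qquad Ez^1_kz^2_k=\rho\,\big(Q(s_k)-Q(s_{k-1})\big).\tag{13}$$
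*Then, with $z^i=\sum_kz^i_k$,*
$$I_\epsilon(Q(T))\le\beta^2\sum_{i=1,2}\Big(\int_0^Tc\,ds-E\Big[z^i\int_0^Tc\,dW^i\Big]\Big).\tag{14}$$

*Proof. Step 1: the energy.* Put $u^i_k=M^i_{s_k}-M^i_{s_{k-1}}$. Take $N$ independent copies of all variables and collect them into vectors $\mathbf u^i_k$, $\mathbf z^i_k$ and $\mathbf m^i=\sum_k\mathbf u^i_k\in[-1,1]^N$. We construct $G^1,G^2$ on an extension of this probability space.

Let $V_k$ be the span of the $\mathbf u^j_l$ with $l\le k$ and $j=1,2$. Let $P_k$ project onto $V_k^\perp$, and put $\hat{\mathbf u}^i_k=P_{k-1}\mathbf u^i_k$. The martingale property gives $Eu^i_ku^j_l=0$ for $k\ne l$. By the law of large numbers, $|\hat{\mathbf u}^i_k-\mathbf u^i_k|=o(\sqrt N)$. (Linear relations among the $u^j_l$ hold exactly for the vectors, so redundant ones can be discarded.)

Put $\rho_{ii}=1$ and $\rho_{12}=\rho_{21}=\rho$. For a correlated GOE pair on $V_{k-1}^\perp$ with the same entry variances as before, the vectors $P_kG^i\hat{\mathbf u}^i_k$ are Gaussian with covariances $\rho_{ij}R(\hat{\mathbf u}^i_k,\hat{\mathbf u}^j_k)P_k$. This $2\times2$ matrix of coefficients converges to the covariance in Eq. (13), which is invertible because $\rho<1$. A $2\times2$ linear map converging to the identity therefore turns $\mathbf z_k$ into a pair $\hat{\mathbf z}_k$ with exactly this covariance at each site.

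For $k=1,2,\dots$ in turn we set
$$P_kG^i\hat{\mathbf u}^i_k=P_k\hat{\mathbf z}^i_k,$$
and draw the remaining entries of $P_{k-1}G^i$ on $V_k\cap V_{k-1}^\perp$ from their conditional Gaussian law. At the end we draw a fresh correlated GOE pair on $V_{\bar k}^\perp$. By assumption, $\mathbf z_k$ is independent of $\mathbf u_k$ and of everything used earlier. The rows filled in at stage $k$ thus have the correct conditional law. In a GOE pair these rows are independent of the block on $V_k^\perp$. Backward induction on $k$ shows that $(G^1,G^2)$ has exactly the required law.

The terms $\hat{\mathbf u}^i_k\cdot G^i\hat{\mathbf u}^i_k$ are centered with variance $O(N)$. For $l>k$ we have $\hat{\mathbf u}^i_l\cdot G^i\hat{\mathbf u}^i_k=\hat{\mathbf u}^i_l\cdot\hat{\mathbf z}^i_k$. Since $\|G^i\|\le3$ with probability tending to one, we obtain in probability
$$\frac{H^i(\mathbf m^i)}N\to\beta\sum_{k<l}Eu^i_lz^i_k=\beta E[M^i_Tz^i]=\beta^2E\Big[z^i\int_0^Tc\,dW^i\Big].\tag{15}$$
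The last equality holds because $M^i_T=\beta\int\chi^i\,dW^i$, while $E[z^i\mid W^i]$ is a Wiener integral with a deterministic integrand. Also $R(\mathbf m^1,\mathbf m^2)\to Q(T)$.

*Step 2: the surrounding configurations.* For $m\in[-1,1]^N$ put $s_m=R(m,m)$. Let $\mathcal B_n(m,\nu)$ be the set of $n$-tuples of configurations for which all $R(\sigma^j,m)$, and all $R(\sigma^j,\sigma^{j'})$ with $j\ne j'$, are within $\nu$ of $s_m$. Theorem 1 of Ref. [11] states the following. Given any tolerance, if $\nu$ is small and $n$ is large, then with probability tending to one, and simultaneously for all $m$,
$$\frac1{nN}\log\sum_{\mathcal B_n(m,\nu)}e^{\sum_j(H(\sigma^j)-H(m))}$$
is within that tolerance of
$$\operatorname{TAP}(m)=\inf_\zeta\Big\{\frac1N\sum_{l\le N}\inf_h\big[\Phi_\zeta(s_m,h)-m_lh\big]-\frac{\beta^2}2\int_{s_m}^1s\zeta\,ds\Big\}.$$

To bound this from below we use the control representation [13]
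$$\Phi_\zeta(T,h)=\max_{|u|\le1}E\Big[\log2\cosh\Big(h+\beta^2\!\int_T^1\!\zeta u\,ds+\beta(W_1-W_T)\Big)-\frac{\beta^2}2\int_T^1\zeta u^2ds\Big],$$
where $u$ is progressively measurable and the system index is dropped. Conditionally on $X_T$, the control $u=M$ is optimal for $\zeta=\alpha$ and $h=X_T$. Insert this control for arbitrary $\zeta$ and $h$, and bound $\log2\cosh$ by its tangent at $X_1$, which has slope $M_1$. This gives
$$\Phi_\zeta(T,h)-M_Th\ge\Phi(T,X_T)-M_TX_T+\frac{\beta^2}2\int_T^1(\zeta-\alpha)\,E[M_s^2\mid X_T]\,ds .$$

We average over the $N$ sites. The law of large numbers holds in $L^1(ds)$, hence uniformly in $\zeta$. We may replace $s_m$ by $T$ because $|\partial_s\Phi_\zeta|\le\beta^2$. The dependence on $\zeta$ then reduces to $\frac{\beta^2}2\int_T^1(\zeta-\alpha)(EM_s^2-s)\,ds$, which is nonnegative by Eq. (7). Itô's formula gives
$$E\Phi(T,X_T)=\Phi(0,0)+\frac{\beta^2}2\int_0^Ts\alpha\,ds,\qquad EM_TX_T=\beta^2\int_0^T(s\alpha+c)\,ds .$$
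Therefore, in probability,
$$\operatorname{TAP}(\mathbf m^i)\ge\mathcal P-\beta^2\int_0^Tc\,ds-o(1).\tag{16}$$

Call the right side of Eq. (14) $\Gamma$, and draw $n$ independent replicas from each system. By Eqs. (15) and (16), the Gibbs probability of $\mathcal B_n(\mathbf m^1,\nu)\times\mathcal B_n(\mathbf m^2,\nu)$ is at least $e^{-nN(\Gamma+\iota)}$ with probability tending to one. Here $\iota>0$ is arbitrary, provided $\nu$ is small and $n$ is large.

*Step 3: the overlap.* Put $\omega=4/n+3\nu$ and take tuples $(\sigma^j)$, $(\tau^j)$ in this product set. The Gram matrix of the vectors $\sigma^j-\mathbf m^1$ with respect to $R$ has norm at most $n\omega$, and so has that of the $\tau^j-\mathbf m^2$. Hence
$$R(\sigma^j,\tau^{j'})-R(\mathbf m^1,\mathbf m^2)=R(\sigma^j-\mathbf m^1,\tau^{j'})+R(\mathbf m^1,\tau^{j'}-\mathbf m^2)$$
has mean square at most $4\omega$ over all $(j,j')$. For some cyclic pairing of the indices, at most $4\sqrt\omega\,n$ pairs deviate by more than $\omega^{1/4}$. Distinct pairs are independent under the Gibbs measure, so a union bound gives
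$$e^{-nN(\Gamma+\iota)}\le n2^n\,\big\langle\mathbf 1\{|R(\sigma,\tau)-R(\mathbf m^1,\mathbf m^2)|\le\omega^{1/4}\}\big\rangle^{\,n(1-4\sqrt\omega)} .$$

Let $q=Q(T)$. For large $N$, any overlap in this window can be moved to $q_N$ by flipping $j\le\omega^{1/4}N$ spins of $\tau$. This changes $H^2$ by at most $6\beta\sqrt{jN}$ when $\|G^2\|\le3$, and the map is at most $\binom Nj$-to-one. The resulting loss per spin vanishes with $\omega$. Finally, $N^{-1}\log\langle\mathbf 1\{R=q_N\}\rangle$ concentrates about its mean by Gaussian concentration. Letting $N\to\infty$ and then $\omega,\iota\to0$ proves Eq. (14). ∎

***Two ways to steer the overlap.*** The first way rotates the new fields slightly at every step. Let $r:[0,T]\to[0,1)$ be continuous and take a uniform partition. For $k<\bar k$, obtain $z_k$ from $W_{s_{k+1}}-W_{s_k}$ by multiplying its components along $(1,1)$ and $(1,-1)$ by positive factors, chosen so that Eq. (13) holds. Take $z_{\bar k}$ independent of everything else.

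As the mesh tends to zero, the expectation in Eq. (14) tends to
$$\int_0^T\frac c2\sum_\pm\sqrt{(1\pm r)(1\pm\rho Q')}\,ds=\int_0^Tc\cos\frac\theta2\,ds,\qquad\theta=\arccos(\rho Q')-\arccos r .$$
Since $0\le\rho Q'=\rho r(1-d)\le r$, we have $0\le\theta\le r\min(1,t+d)/\sqrt{1-r^2}$. Using $c\le1/\beta$ and $1-\cos\frac\theta2\le\theta^2/8$, we find
$$I_\epsilon(q)\le\frac\beta4\int_0^T\frac{r^2}{1-r^2}\,\min(1,t+d)^2\,ds\qquad\text{for }0<q\le Q(T).\tag{17}$$
Values $q<Q(T)$ are reached by stopping earlier.

The second way proves Eq. (4). The two vectors move together up to overlap $q$, and only then respond to the accumulated difference of their fields. Fix $q<q_{\rm EA}$ and an integer $L\ge2$. Put
$$\Delta_j=\frac{tq}2\Big(1-\frac jL\Big)^2\quad(0\le j\le L),\qquad T=S+\sum_{j\ge1}\Delta_j .$$
Let $r=1$ on $[0,S]$ and $r=-1$ on $(S,T]$. Then $Q(T)=S+O(t)$ is continuous in $S$. For small $t$ we can therefore choose $S=q+O(t)$ with $Q(T)=q$ and $T<q_{\rm EA}$. Partition $[0,S]$ uniformly, and continue with steps of lengths $\Delta_1,\dots,\Delta_{L-1}$.

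Let $\varrho_k$ be the correlation coefficient required by Eq. (13). It equals $\rho$ before $S$. By Lemma 1 it equals $-1+O(t)$ after $S$. We take
$$z_k^{1,2}=\sqrt{\tfrac{1+\varrho_k}2}\;e_k\pm\sqrt{\tfrac{1-\varrho_k}2}\;f_k,$$
where $e_k,f_k$ are independent centered Gaussians of variance $s_k-s_{k-1}$, chosen as follows.

- Before $S$, $e_k$ is the increment of $W^1$ over the next step, except that the last $e_k$ is fresh. The $f_k$ are independent of each other and of $W|_{[0,S]}$.
- The increment of $W^1$ over the first step after $S$ is $\sqrt{\Delta_1/S}$ times the sum of these $f_k$. Its Brownian bridge and the later increments are fresh.
- After $S$, $e_k$ is fresh and $f_k$ is the rescaled increment of $W^1$ over the next step, except that the last $f_k$ is fresh.

These choices satisfy the independence assumption of Lemma 3. As the mesh on $[0,S]$ tends to zero, each bracket in Eq. (14) tends to
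$$\frac t4\int_0^qc\,ds-c(q)\Big(\sum_{j=0}^{L-1}\sqrt{\Delta_j\Delta_{j+1}}-\sum_{j=1}^{L}\Delta_j\Big)+O(t^2).$$
The difference of the two sums is
$$\frac{\Delta_0}2-\frac12\sum_{j=0}^{L-1}\big(\sqrt{\Delta_j}-\sqrt{\Delta_{j+1}}\big)^2=\frac{tq}4\Big(1-\frac1L\Big).$$
Letting $t\to0$ and then $L\to\infty$, and using $c'=-\alpha$, we get
$$\limsup_{t\to0}\frac{I_\epsilon(q)}t\le\frac{\beta^2}2\Big(\int_0^qc\,ds-qc(q)\Big)=\frac{\beta^2}2\int_0^qs\alpha\,ds .$$
Together with Eq. (3), this proves Theorem 2.

***The crossover function.*** The integrand in Eq. (11), maximized over $B$ and $K$, equals $r^2D^2/(4(1-r^2))$. By Lemma 1 this matches Eq. (17). The bounds can meet, however, only if the maximizing $B$ and $K$ come from a single nondecreasing function $\gamma$. We now construct one.

Consider the system
$$y'=v,\qquad v'=-\frac{2v(2g-yv)}V,\qquad\text{where}\quad g=\frac{s+yv^3}{1+3v^2},\quad V=\frac{1+s^2-y^2}{1-v^2},\tag{18}$$
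with $y(0)=0$ and $v(0)=v_0\in(0,1)$. The constants $v=0$ and $v=1$ are also solutions. Thus $0<v<1$ and $0\le y\le s$, and the solution exists for all $s\ge0$. We have
$$2g-yv=\frac{2s-yv-yv^3}{1+3v^2}\ge0,\qquad g'=\frac{1+v^4-3v(2g-yv)v'}{1+3v^2}.$$
So $v$ is nonincreasing and $g$ is increasing. Also $g\ge0$ and $0\le s-g\le3sv^2$.

Differentiating $(1-v^2)V=1+s^2-y^2$ gives $V'=2(g-yv)$, and hence
$$(vV)'=-2gv,\qquad(v^2V)'=2(g-s),\qquad(vV^2)'=-2yv^2V\le0.\tag{19}$$
Because $V\ge1+(1-v_0^2)s^2$, the last relation shows that $v=O((1+s)^{-4})$, locally uniformly in $v_0\in[0,1)$. Therefore $y(\infty)$ is finite and continuous in $v_0$. It vanishes at $v_0=0$, and it diverges as $v_0\to1$ by continuous dependence on the initial value. Every value in $(0,\infty)$ is attained.

*Proof of Theorem 1.* Take a sequence $\epsilon,q\to0$, and write $x=q/\ell$ and $\hat I=I_\epsilon(q)/(\beta t^2\ell)$. We may assume that $x$ converges in $[0,\infty]$. If $v$ is a trial function on $[0,S]$ and $S\ell\to0$, then Lemma 1 and Eq. (17), with $r(s)=v(s/\ell)$, give
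$$\hat I\le(1+o(1))\,J[v]\qquad\text{provided }\ \liminf y(S)/x>1.\tag{20}$$

(i) Let $x\to x_0\in(0,\infty)$. Apply Eq. (20) to $(1+\nu)v$, where $v$ is any trial function for $x_0$, and let $\nu\downarrow0$. This gives $\limsup\hat I\le\mathcal F(x_0)$.

For the reverse inequality, take a solution of Eq. (18) with $y(\infty)=x_0$. Let $J_\infty$ be its integral $J$ over $[0,\infty)$, which is finite by the decay of $v$. Truncating $v$ at $S$ and multiplying it by $\lambda_S=x_0/y(S)$ shows, as $S\to\infty$, that $\mathcal F(x_0)\le J_\infty$.

Fix a large $S$. In Lemma 2 take $\eta=1$, $\delta=S\ell$ and, on $[0,\delta)$,
$$r(s)=\frac{\rho x}{y(S)}\,v(s/\ell),\qquad\gamma(s)=\alpha\big(\ell g(s/\ell)\big).$$
Then $r<1$ eventually. The function $\gamma$ is nondecreasing on $[0,1]$, because $g$ increases and $g\le s$. Uniformly for $s\in[0,S]$,
$$\frac{B(\ell s)}t\to\int_s^S(g(u)-u)\,du,\qquad\frac{K(\ell s)}t\to\lambda_S\int_s^Sgv\,du,\qquad\frac{D(\ell s)}t\to1+s^2-\lambda_S^2y^2 .$$
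The error $C\delta^6$ in Eq. (11) is $o(t^2\ell)$. Now let $S\to\infty$. By Eq. (19) the first two limits become $-v^2V/2$ and $vV/2$. The rescaled integrand of Eq. (11) is $O((1+s)^{-4})$ uniformly in $S$, and it converges to $v^2(1-v^2)V^2/4$. This is the integrand of $J_\infty$. Thus $\liminf\hat I\ge J_\infty$, and
$$\hat I\to\mathcal F(x_0)=J_\infty>0 .$$
In particular, Eq. (18) computes $\mathcal F$.

(ii) Let $x\to0$. Put $v_*=(1+s^2)^{-2}$ and $A_S=\int_0^Sv_*$, so that $A_\infty=\pi/4$. The trial function $(1+\nu)xv_*/A_S$ has $J\sim(1+\nu)^2x^2/(4A_S)$. By Eq. (20), $\limsup\hat I/x^2\le1/\pi$.

In Lemma 2 take $\gamma=\alpha$, $\delta=S\ell$, $\eta=\rho x/A_S$ and $r(s)=\eta v_*(s/\ell)$. Then $B=0$, $D(\ell s)/t\to1+s^2$, and $K(\ell s)/(\eta t)\to\int_s^Suv_*(u)\,du$. The last integral tends to $1/(2(1+s^2))$ as $S\to\infty$, and the error term is $o(\eta^2t^2\ell)$. Hence
$$\liminf\frac{\hat I}{x^2}\ge\frac1{A_\infty^2}\int_0^\infty\frac{ds}{4(1+s^2)^2}=\frac1\pi .$$

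(iii) Let $x\to\infty$. Eq. (3) gives $\liminf\hat I/x^3\ge1/6$. For the upper bound fix $\lambda>1$, and put $\bar x=\lambda x$ and $\phi(u)=u/(\lambda-u^2)$. Define a trial path by
$$s=y+w(y),\qquad w(y)=\phi(y/\bar x)/\bar x,\qquad0\le y\le\bar x .$$
It has $S\ell\sim\lambda q\to0$ and $v=1/(1+w')$, so
$$J=\frac18\int_0^{\bar x}\Big(\frac1{w'}+\frac1{2+w'}\Big)(1+2yw+w^2)^2dy\sim\frac{\bar x^3}8\int_0^1\frac{(1+2u\phi)^2}{\phi'}\,du=\frac{\bar x^3}8\Big(\lambda+\frac13\Big).$$
Letting $\lambda\downarrow1$ in Eq. (20) gives $\limsup\hat I/x^3\le1/6$.

Finally, given any sequence $x\to0$ or $x\to\infty$, case (i) lets us choose $\epsilon\to0$ so quickly that $\hat I/\mathcal F(x)\to1$. Cases (ii) and (iii) then give the stated asymptotics of $\mathcal F$. With these, Eq. (1) holds in all three cases. ∎

***Consequences for the fluctuations.*** We first prove Theorem 3, starting with the lower bound in Eq. (5).

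At $\rho=0$, gauge symmetry gives $E\langle\mathbf 1\{R=q_N\}\rangle\le e^{-Nq_N^2/2}$, so by Jensen's inequality the cost is at least $q^2/2$. By Gaussian integration by parts, the $\rho$-derivative of the mean constrained log partition function is $\frac{N\beta^2}2q_N^2$ minus a nonnegative term. Thus $I_\epsilon(q)\ge(1-\rho\beta^2)q^2/2$, which suffices if $\rho\beta^2\le\frac12$.

Otherwise $t\asymp\bar\epsilon^2$. Put $\delta=\delta_0\sqrt t$ with a small constant $\delta_0$. If $\rho q\ge\delta$, the claim follows from Eq. (3) and $\alpha(s)\ge s/C$. If $\rho q<\delta$, use Lemma 2 with $\gamma=\alpha$ and $r=\eta=\rho q/\delta$. It gives
$$I_\epsilon(q)\ge\eta^2\big(t\delta^3/C-C\delta^5\big),$$
which is at least a constant times $t^{3/2}q^2$ when $\delta_0$ is small.

For the upper bound choose a small constant $t_0$. Theorem 1 covers $t,q\le t_0$, since $\mathcal F$ is nondecreasing and so $\mathcal F(x)\le C(x^2+x^3)$.

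If $t\le t_0\le q\le q_1$, take $r=1-t$ and $T=q_{\rm EA}$ in Eq. (17). Then $d\le Ct$ and $Q(T)\ge q_1$, so $I_\epsilon(q)\le Ct$.

If $t\ge t_0$, fix $T$ so small that $d\le\frac12$ on $[0,T]$. For $q\le T/4$, the choice $r=2q/T$ gives $I_\epsilon(q)\le Cq^2$. For larger $q$ the trivial bound $I_\epsilon(q)\le C$ suffices. This proves Eq. (5).

Let $\bar q^2$ be the right side of Eq. (6). By Eq. (5), $NI_\epsilon(q)\le C$ for $q\le q_1\bar q$, and $NI_\epsilon(q)\ge(q/\bar q)^2/C$ for $\bar q<q\le1$. Eq. (6) follows, and Theorem 3 is proved.

We can now evaluate the scheme of Ref. [1] with the true cost as input. For the usual model without diagonal couplings, the inequality of Ref. [1] and Chatterjee's identity [5] read
$$\beta^2\Delta F_N^2\le\frac{N\beta^2}4\int_0^\infty g_1(\epsilon)\Big(E\langle R^2\rangle-\frac1N\Big)d\epsilon,\qquad\beta^2\Delta F_N^2=\frac{N\beta^2}2\int_0^1\Big(E\langle R^2\rangle-\frac1N\Big)d\rho,$$
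with $g_1=2\rho^3\arcsin\rho$. The scheme replaces $E\langle R^2\rangle$ by $[q^2]_0$. Splitting the integrals at $\epsilon=N^{-1/2}$, $N^{-1/5}$ and $1$, we obtain from Eq. (6)
$$N\int_0^\infty g_1(\epsilon)\,[q^2]_0\,d\epsilon\asymp N^{1/2},\qquad N\int_0^1[q^2]_0\,d\rho\asymp N^{1/5}.\tag{21}$$

The first relation shows that the scheme yields the exponent $\frac14$ and nothing smaller. The second shows that it cannot be repaired by using the exact identity, since the true variance is at least of order $N^{4/15}$ [3]. Indeed, for large $N$,
$$\sup_{\epsilon>0}\frac{E\langle R^2\rangle}{[q^2]_0}\ge\frac{N^{1/15}}C.\tag{22}$$
With the result of Ref. [4], the exponent in Eq. (22) improves to $2/15$.

***Discussion.*** The argument of Ref. [1] contains two nonrigorous steps, the calculation of the cost and its use as an overlap distribution. We have shown that the first gives the correct powers at every $1<\beta<\infty$, with a crossover at $q\asymp\epsilon$ whose shape does not depend on the temperature. By Eq. (22), the second fails by a power of $N$. The cost describes a typical sample at fixed $\epsilon$ and $q$. The variance involves a disorder average in which both may shrink with $N$.

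The constants can be compared near the critical point. As $\beta\downarrow1$ the Parisi measure tends to a point mass at zero, so $\kappa\to-2$ and $a\to2$. The coefficients in Eq. (2) then tend to $1/6$ and $1/(2\pi)$. The second agrees with the truncated replica calculation of Ref. [2]. The first is twice the value found there, which Eq. (3) alone is enough to exclude. Eq. (4) shows in addition that the first order response to a change of bonds determines the whole Parisi function below $q_{\rm EA}$.

We have not treated zero temperature or the neighborhood of $q_{\rm EA}$ beyond the lower bounds stated for finite $\beta$. At fixed $\epsilon$ and $q\to0$ we have obtained the order $q^2$ but not its coefficient.
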